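# Surplus Extraction by Entry Restriction: An Exact Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-order contests with $n$ contestants, i.i.d. abilities, linear costs and a unit prize budget. The designer observes the abilities and commits to an arbitrary rule for deciding who may enter. The first-best total effort is the expected highest ability. For distributions $F$ with a continuous positive density, a finite mean and a mild condition at the bottom of the support, we show that the first best is attainable for some $n$ if and only if $\int dx/(1-F(x))<\infty$. If instead the density is positive and Lipschitz at a finite upper endpoint $\bar x$, the smallest shortfall over all admission rules, prize vectors and equilibria is $\Theta(e^{-n\bar x f(\bar x)}/n)$ when entrants learn only that they are admitted. Without a shortlist it is $\Theta(1/n)$. One design achieves both results: admit the strongest contestant and one randomly drawn challenger, and award a single prize. Its equilibrium is unique.

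## 1 Introduction

Many competitions do not fill their final round strictly by rank. Tennis tournaments hand out wild cards, and some research funders select among qualified applicants by lottery. An organizer who knows the candidates therefore has more to choose than the length of the shortlist. She chooses who meets whom, and this shapes what each finalist believes about her rivals. How much effort can she obtain through that choice alone?

Liu, Li, Li, Qi and Yu (2025) ask how much a shortlist benefits the organizer of a rank-order contest. Their designer observes all abilities, admits the strongest $m$ contestants, and divides a fixed budget into prizes. They report gains of order $\log n$ in the highest effort and of order $n$ in total effort. These gains cannot occur in equilibrium. With a unit budget, expected total effort is at most the expected highest ability (Proposition 1), which is bounded in their model. Their effort function solves the first-order condition, but it is an equilibrium only under a further monotonicity condition (Sun et al., 2025).

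What a shortlist can gain is the contestants' *information rent*. Let $X_{(1)}$ and $X_{(2)}$ be the two highest abilities. The best open contest yields total effort $\mathbb E[X_{(2)}]$. A designer who could make the strongest contestant a personal take-it-or-leave-it offer would obtain $\mathbb E[X_{(1)}]$. We determine how much of this gap can be closed when prizes still depend only on the ranking of efforts and the designer uses her knowledge only to decide who enters.

### 1.1 Main Results

**Model.** We keep the linear-cost model of Liu et al. (2025), but allow every randomized admission rule and every Bayesian Nash equilibrium, including mixed and asymmetric ones. Abilities are i.i.d. on $(x_0,\bar x)$, where $0\le x_0<\bar x\le\infty$. Throughout, $F$ has a finite mean and a continuous positive density $f$ on this open interval, and $F(x)/(xf(x))$ is bounded near $x_0$.

The *loss* of an equilibrium is $\mathbb E[X_{(1)}]$ minus its expected total effort. Let $L_n(F)$ be the infimum of the loss over admission rules, prize vectors and equilibria. Let $L_n^+(F)\le L_n(F)$ be the infimum when the designer may also send arbitrary private messages.

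#### 1.1.1 A two-finalist contest and its equilibrium

A *leader–challenger contest* uses an anonymous rule to admit the strongest contestant and exactly one other. The whole budget goes to the higher effort. Define

$$
\Phi_n(x)=\int_{x_0}^{x}\left(\frac{F(t)}{F(x)}\right)^{n}\left(n-1+\frac{F(t)}{1-F(t)}\right)\frac{dt}{t}.
$$

**Theorem 1 (Leader–Challenger Contest).** Let $x^*\in(x_0,\bar x]$ be finite, and suppose that $\Phi_n(x)\le n/2-1$ for all $x\in(x_0,x^*)$. Then there is a leader–challenger contest with a unique equilibrium, up to null sets. In it the strongest contestant wins, abilities below $x^*$ earn no rent, and expected total effort is at least

$$
\mathbb E\big[\min\{X_{(1)},x^*\}\big].
$$

The theorem is not asymptotic. With ten uniformly distributed contestants, it recovers more than $99.9\%$ of the rent that the open contest leaves (Section 6).

#### 1.1.2 Optimal contest design

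The next two theorems show that this design reaches the limits of entry restriction.

**Theorem 2 (Criterion for the First Best).**

1. If $\int_{x_0}^{\bar x}\frac{dx}{1-F(x)}<\infty$, then for every sufficiently large $n$ a leader–challenger contest has zero loss in its unique equilibrium.
2. If the integral diverges, then $L_n(F)\ge L_n^+(F)>0$ for every $n\ge2$.

Say that $F$ has a *regular top* if $\bar x<\infty$ and $f$ extends to a Lipschitz function near $\bar x$ with $f(\bar x)>0$. This standard case is borderline for Theorem 2, because the integral diverges only logarithmically.

**Theorem 3 (Optimal Rate).** Fix $F$ with a regular top and put $N=n\bar xf(\bar x)$. As $n\to\infty$,

$$
L_n(F)=\Theta\!\left(\frac{e^{-N}}{n}\right),
$$

and a leader–challenger contest attains this order. With arbitrary messages, $L_n^+(F)=\Omega(e^{-3N/2}/n^2)$.

#### 1.1.3 Comparison with other contests

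A *cutoff rule* always admits the strongest $m$ contestants, where $m\in\{0,\dots,n\}$ may be random and may depend on the abilities. The fixed-size shortlists of earlier work are cutoff rules. No such rule comes exponentially close to the first best in a symmetric equilibrium.

**Theorem 4 (Cutoff Rules).** Fix $F$ with a regular top. Without messages, every symmetric equilibrium under an anonymous cutoff rule has loss $\Omega(n^{-5})$, uniformly over rules and prize vectors.

We also find the optimal order of the loss for other upper tails (Proposition 4). In the table, $\bar x<\infty$ in the first three rows.

| Upper tail | Loss without a shortlist | $L_n(F)$ |
|---|---|---|
| $f(x)=\Theta((\bar x-x)^{a-1})$, $0<a<1$ | $\Theta(n^{-1/a})$ | $0$ for large $n$ |
| Regular top | $\Theta(1/n)$ | $\Theta(e^{-N}/n)$ |
| $f(x)=\Theta((\bar x-x)^{a-1})$, $a>1$ | $\Theta(n^{-1/a})$ | $\Theta(n^{-2/(a-1)})$ |
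| $F(x)=1-e^{-x}$ | $1$ | $\Theta(1/\log n)$ |

### 1.2 Related Literature

The closest papers restrict the designer to top-$m$ shortlists. Sun et al. (2022) study the beliefs that such a shortlist induces. Sun et al. (2025) characterize when a strictly monotone equilibrium exists under perfect screening, and show that two finalists maximize revenue among such equilibria. Liu et al. (2026) ensure existence by announcing the cutoff ability. Their optimal total effort is then $\mathbb E[X_{(2)}]$ for every shortlist size. We optimize over the admission rule itself, and our impossibility results in Theorems 2 and 3 place no restriction on the equilibrium.

The open-contest benchmark is due to Moldovanu and Sela (2001). Baye, Kovenock and de Vries (1993) and Che and Gale (2003) show benefits of exclusion under complete information. Moldovanu and Sela (2006) study finals between the winners of separate groups.

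Our design works through correlation, a theme that goes back to Crémer and McLean (1988). They take the correlation as given and design payments. Here the payment rule is fixed and the correlation must be created by selecting from independent draws. Krishna and Morgan (1997), Rentschler and Turocy (2016), and Chi, Murto and Välimäki (2019) analyze all-pay auctions with correlated types. Kuang, Zhao and Zheng (2024) show, for two players and two types, that a particular degree of positive correlation combines efficiency with zero rents. Our construction pursues that idea with a continuum of types.

We adapt three further techniques. Feasibility of the admission rule follows the separation argument of Border (1991). Uniqueness uses the zero-sum structure of two-player all-pay auctions, as in Pavlov (2013). The deviation in Lemma 3 is a downward analogue of the uniform upward deviations of Bergemann, Brooks and Morris (2017).

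## 2 Model and Preliminaries

A contest consists of an admission rule and a prize vector $V_1\ge\dots\ge V_n\ge0$ with $\sum_jV_j\le1$. The rule is a measurable map from ability profiles to distributions over subsets of $[n]$. Play proceeds as follows.

1. The designer commits to the rule and the prize vector.
2. Each contestant learns her own ability $x_i$. The designer observes all abilities and applies the rule.
3. Each admitted contestant learns that she is admitted and chooses an effort $e_i\ge0$.
4. The admitted contestant with the $j$-th highest effort receives $V_j$. Ties are broken uniformly.

In a contest *with messages*, each admitted contestant also receives a private message at step 3. Messages may be arbitrarily correlated with abilities, admissions and one another.

A contestant who receives the prize $\pi_i$ has utility $\pi_i-e_i/x_i$. We use the equivalent payoff $x_i\pi_i-e_i$, with $e_i=\pi_i=0$ if she is excluded. Given $x_i=x$, let $J_i(x)$ be her admission probability and let $R_i(x)=\mathbb E[x\pi_i-e_i\mid x_i=x]$ be her rent.

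**Proposition 1 (Decomposition of the Loss).** In every equilibrium, with or without messages, $e_i\le V_1x_i$ and $R_i(x_i)\ge0$ almost surely. The loss is a sum of two nonnegative terms:

$$
L=\underbrace{\mathbb E\Big[X_{(1)}-\sum_ix_i\pi_i\Big]}_{\text{misallocation}}+\underbrace{\sum_i\mathbb E[R_i(x_i)]}_{\text{rent}}.
$$

This holds because zero effort guarantees a nonnegative payoff and $\sum_i\pi_i\le1$.

We often index a contestant by her quantile $u=F(x)$, so that higher $u$ means stronger. Put $v=F^{-1}$ and $\eta(u)=uv'(u)/v(u)$. By assumption, $\eta$ is bounded on $(0,u]$ for each $u<1$. In these terms,

$$
\Phi_n(v(u))=\int_0^u\Big(\frac wu\Big)^n\eta(w)\Big(\frac{n-1}{w}+\frac1{1-w}\Big)dw
\le\sup_{w\le u}\eta(w)+\int_0^u\Big(\frac wu\Big)^n\frac{\eta(w)}{1-w}\,dw. \tag{1}
$$

Constants in asymptotic notation depend only on $F$.

## 3 Contestant Equilibrium

In this section we construct the contest of Theorem 1. Fix $x^*$ as in that theorem, and put $u^*=F(x^*)$ and $\tilde v=\min\{v,x^*\}$.

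### 3.1 Posterior Beliefs

Given a leader of quantile $u$, we draw the challenger so that her quantile has distribution function $\Lambda(w)/\Lambda(u)$ on $[0,u]$. The following lemma supplies $\Lambda$.

**Lemma 1 (Challenger Distribution).** There is a continuously differentiable $\Lambda:(0,1]\to(0,\infty)$, with $\Lambda(0+)=0$ and $\Lambda'>0$, such that $\alpha(u)=u^{n-1}/\Lambda(u)$ and $h=\alpha/\Lambda'$ have the following properties.

1. $\alpha$ is nondecreasing.
2. $h$ is nonincreasing, and strictly decreasing on $(0,u^*)$.
3. $u^{n-1}+\Lambda'(u)\int_u^1\alpha(w)\,dw=\alpha(u)\tilde v(u)$ for $u\in(0,1)$.

The designer must find the challenger among the $n-1$ contestants who actually registered. The first two properties make this possible.

**Proposition 2 (Admission Rule and Posterior Beliefs).** There is an anonymous rule that admits the leader and one challenger with the distribution above. Under it, the probability that a contestant of quantile $u$ is admitted against an opponent in $dw$ is $K(u,w)\,dw$, where

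$$
K(u,w)=\Lambda'(u)\Lambda'(w)\,h(\max\{u,w\}).
$$

She is admitted with probability $J(u)=\alpha(u)\tilde v(u)$, and her posterior density is $K(u,\cdot)/J(u)$.

### 3.2 Equilibrium Efforts

**Proposition 3 (Unique Equilibrium).** Under this rule with $V_1=1$, the unique equilibrium, up to null sets, has every admitted contestant exert

$$
b(u)=\int_0^u\frac{v(w)}{\tilde v(w)}\,\Lambda'(w)\,dw.
$$

Quantiles below $u^*$ earn no rent, and expected total effort is at least $\mathbb E[\min\{X_{(1)},x^*\}]$.

Since $b$ is strictly increasing, the leader wins. This gives Theorem 1.

**Remark 1.** Below $u^*$ we have $b=\Lambda$. So when the leader is below $u^*$, the challenger's effort is uniformly distributed between zero and the leader's effort. Property 3 makes each such type serve as challenger just often enough that her losses in that role cancel her gains as leader.

## 4 Optimal Contest Design

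We now show what no contest can do. Whenever $\bar x<\infty$, we rescale abilities so that $\bar x=1$.

### 4.1 General Bounds

The three lemmas of this subsection apply to every equilibrium of every contest, with or without messages. The first uses the fact that weak opponents cannot afford high efforts.

**Lemma 2 (Outbidding Weak Opponents).** For every $\beta\in(x_0,\bar x)$ and $X\sim F$,

$$
L\ge n\,\mathbb E\Big[\big((X-\beta)F(\beta)^{n-1}-n\beta(1-F(\beta))\big)^+\Big].
$$

For the other two, let $\bar x=1$. For $z\in(0,1]$, let $M(z)$ be the expected number of efforts above $1-z$, and let $P_k(z)$ be the probability that there are at least $k$ of them. Put

$$
I(z)=\mathbb E\sum_i(e_i-1+z)^+=\int_0^zM(y)\,dy,\qquad \psi(z)=\frac{2I(z)}{z^2}.
$$

Thus $\psi(z)$ is an average density of efforts within $z$ of the top. Also put $s_\tau=n(1-F(1-\tau))$ and $\rho(q)=1-v(1-q)$.

**Lemma 3 (High Efforts Are Scarce).** We have $zM(z)-I(z)\ge P_2(z)$ for all $z\in(0,1)$. The function $\psi$ is locally Lipschitz and nondecreasing, with $\psi(1)\le2$. For almost every $z$,

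$$
\psi'(z)\ge\frac{2n}{z^3}\int_0^{(1-z)z\psi(z)/n}\rho(q)\,dq. \tag{2}
$$

**Lemma 4 (A Small Loss Requires High Efforts).** There is a function $\mu\ge0$ with $\int_0^1\mu\le L$ such that, for all $\tau\in(0,1)$ and $z\in(0,1]$,

$$
I(z)\ge zs_\tau-\tfrac12s_\tau^2-\tau s_\tau-\mu(\tau)-L.
$$

### 4.2 The First Best

Lemmas 3 and 4 pull in opposite directions. Incentives force $\psi$ to fall as $z$ decreases, starting from a value of at most $2$. A vanishing loss requires $\psi$ to stay away from zero. The two are compatible only if the total fall forced by (2) is finite. That happens exactly when $\int dx/(1-F)<\infty$, which explains the second part of Theorem 2. For the first part, we show that Theorem 1 applies with $x^*=\bar x$.

### 4.3 The Optimal Rate

Now let $F$ have a regular top, so that $N=nf(1)$. Inequality (2) can then be integrated.

**Lemma 5.** There are constants $C,c>0$ such that the following holds for large $n$ in every equilibrium, with or without messages. If $0<z<z'\le1$ and $\psi(z)>0$, then

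$$
\frac1{\psi(z)}\ge\frac1{\psi(z')}+\Big(1-\frac Cn\Big)\frac{\ln(z'/z)-2}{N}. \tag{3}
$$

In particular, $\psi(z)\le1-4/N$ for all $z\le z_n:=ce^{-N/2}$. Moreover, $1-V_1=O(nL)$.

Once the density of competing efforts is below one, a very strong contestant earns a rent by shading her effort. Let $Y(z)$ be the expected number of excluded contestants with ability above $1-z$.

**Lemma 6 (Scarcity Creates Rent).** Consider an equilibrium without messages, with $n$ large. If $z\le1/n$, $\psi(z)\le1-4/N$ and $1-V_1+Y(z)\le z/(4N)$, then $L\ge z^2/(2N)$.

Taking $z=z_n$ leads to the lower bound in Theorem 3. The upper bound comes from Theorem 1 with $1-x^*=O(e^{-N/2}/n)$.

## 5 Shortlist vs. No Shortlist

Without a shortlist, a single prize is optimal in the symmetric equilibrium (Moldovanu and Sela, 2001). By revenue equivalence its loss is

$$
L_n^0(F)=\mathbb E[X_{(1)}-X_{(2)}]=n\int_0^1u^{n-1}(1-u)v'(u)\,du. \tag{4}
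$$

This gives the middle column of the table in Section 1.1.3. The next proposition completes the last column. It also shows that the share of the rent that survives tends to zero for a broad class of distributions.

**Proposition 4 (Other Upper Tails).** As $n\to\infty$:

1. If $\bar x<\infty$ and $f(x)=\Theta((\bar x-x)^{a-1})$ near $\bar x$ with $a>1$, then $L_n(F)$ and $L_n^+(F)$ are $\Theta(n^{-2/(a-1)})$.
2. If $F(x)=1-e^{-x}$, then $L_n(F)$ and $L_n^+(F)$ are $\Theta(1/\log n)$.
3. If $F$ has a nondecreasing hazard rate, then $L_n(F)/L_n^0(F)\to0$.

All upper bounds are attained by leader–challenger contests.

Theorem 4 shows that departing from the ranking matters. Under a cutoff rule with a small loss, two contestants who both plan very high efforts almost always meet. Then $\psi$ falls below one already at distance of order $n^{-2}$ from the top, and Lemma 6 applies there.

## 6 Towards Practical Applications

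**Drawing the challenger.** Write $\lambda(u)=u\Lambda'(u)/\Lambda(u)$. Always choosing the runner-up corresponds to $\lambda\equiv n-1$. For even $n$, splitting the field into random halves and admitting the best of each corresponds to $\lambda\equiv n/2$. Our construction has $n/2\le\lambda(u)\le n/2+\Phi_n(v(u))$ below $u^*$. It is thus a random split, tilted towards close matches.

**Example 1 (Ten Contestants).** For $F(x)=x$ on $(0,1)$,

$$
\Phi_{10}(x)=\frac9{10}+x^{-10}\Big(\ln\frac1{1-x}-\sum_{k=1}^{10}\frac{x^k}{k}\Big).
$$

This function is increasing and $\Phi_{10}(0.997)<3.9$. So Theorem 1 applies with $x^*=0.997$, and the loss is at most $10\cdot0.003^2/2=0.000045$. The open contest loses $1/11\approx0.091$.

**Example 2 (The First Best with Four Contestants).** Let $F(x)=1-\sqrt{1-x}$, so that $\eta(w)=2(1-w)/(2-w)$. For $n\ge3$ we have $\eta(w)\big(n-1+\frac w{1-w}\big)\le n-1$, and hence $\Phi_n<1$. A leader–challenger contest therefore attains the first best for every $n\ge4$.

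## 7 Conclusion and Future Works

With linear costs and observed abilities, two finalists and one prize attain the first best in large contests whenever any admission rule can. For a regular top and no messages, they attain the smallest possible loss up to a constant factor.

Several questions remain. We have not determined that constant. With messages, the exponent lies between $N$ and $3N/2$, and its value is open. We do not claim that the bound in Theorem 4 is tight. Finally, the design uses exact knowledge of $F$ and of the abilities, and it would be useful to know what can be achieved with noisy or purely ordinal information.

## A Missing Proofs in Section 3

### Proof of Lemma 1

**Step 1: a fixed point.** Let $\eta^*=\eta\,\mathbf 1_{(0,u^*)}$. Let $\mathcal K$ be the set of continuous functions $\lambda:(0,1]\to[n/2,n-1]$, with the topology of locally uniform convergence. For $\lambda\in\mathcal K$ define

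$$
D_\lambda(u)=\int_u^1\exp\Big(\int_u^w\frac{n-1-\lambda(t)}t\,dt\Big)dw\ \ge\ 1-u,
$$

$$
(\mathcal T\lambda)(u)=\frac n2+\int_0^u\exp\Big(-\int_w^u\frac{2\lambda(t)}t\,dt\Big)\eta^*(w)\Big(\frac{\lambda(w)}w+\frac1{D_\lambda(w)}\Big)dw.
$$

The last integrand lies between $0$ and $(w/u)^ng(w)$, where $g(w)=\eta^*(w)\big(\frac{n-1}w+\frac1{1-w}\big)$. By (1) and the hypothesis on $\Phi_n$,

$$
\int_0^u(w/u)^ng(w)\,dw\le n/2-1
$$

for $u<u^*$. Monotone convergence extends this to $u\ge u^*$. Hence $\mathcal T$ maps $\mathcal K$ into itself, and $w^ng(w)$ is integrable on $(0,1)$.

Each $\mathcal T\lambda$ is locally absolutely continuous, with $|(\mathcal T\lambda)'(u)|\le n^2/u+g(u)$. By Arzelà–Ascoli, $\mathcal T\mathcal K$ is relatively compact. Dominated convergence and this equicontinuity show that $\mathcal T$ is continuous. Since $\mathcal K$ is closed and convex, the Schauder–Tychonoff theorem gives a fixed point $\lambda$. With $D=D_\lambda$, almost everywhere

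$$
u\lambda'=\lambda(n-2\lambda)+\eta^*\Big(\lambda+\frac uD\Big),\qquad uD'=-u-(n-1-\lambda)D. \tag{5}
$$

**Step 2: the three properties.** Put $\Lambda(u)=x^*\exp(-\int_u^1\lambda(t)\,dt/t)$. Then $\Lambda'=\lambda\Lambda/u>0$ and $\Lambda(0+)=0$. Since $u\alpha'/\alpha=n-1-\lambda\ge0$, property 1 holds. The same formula gives $\alpha(u)D(u)=\int_u^1\alpha$.

Let $\omega=\lambda D/u$. Since $1/h=\lambda\Lambda^2/u^n$, equation (5) gives

$$
u\big(\ln(1/h)\big)'=\eta^*(1+1/\omega).
$$

This proves property 2. Equation (5) also gives

$$
u\omega'=(n-2\lambda)\omega+\eta^*(1+\omega)-\lambda-(n-1-\lambda)\omega-\omega=(1+\omega)(\eta^*-\lambda).
$$

So $\Lambda(1+\omega)$ and $\tilde v$ have the same logarithmic derivative $\eta^*/u$. Both tend to $x^*$ as $u\to1$, so they are equal. Therefore

$$
u^{n-1}+\Lambda'\int_u^1\alpha=\alpha\Lambda(1+\omega)=\alpha\tilde v. \qquad\blacksquare
$$

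### Proof of Proposition 2

Given a leader of quantile $u$, the other quantiles $w_1,\dots,w_{n-1}$ are independent and uniform on $(0,u)$. By Lemma 1, both $\alpha$ and $\Lambda'=\alpha/h$ are nondecreasing. So every set $S\subseteq(0,u)$ of measure $\ell$ satisfies

$$
\int_S\frac{\Lambda'(w)}{\Lambda(u)}\,dw\le1-\frac{\Lambda(u-\ell)}{\Lambda(u)}\le1-\Big(\frac{u-\ell}u\Big)^{n-1}=\Pr(\text{some }w_j\in S). \tag{6}
$$

Let $\Omega=\{(u,w_1,\dots,w_{n-1}):0<w_j<u<1\}$. Selection rules are the elements of

$$
\mathcal P=\Big\{p\in L^2(\Omega;\mathbb R^{n-1}):p_j\ge0,\ \sum_jp_j=1\Big\},
$$

which is convex and weakly compact. A rule $p$ induces a kernel $K_p\in L^2(\{w<u\})$ through

$$
\langle\varphi,K_p\rangle=\int_\Omega\sum_jp_j\,\varphi(u,w_j).
$$

The map $p\mapsto K_p$ is bounded and linear, so its image is convex and closed.

The target kernel on $\{w<u\}$ is $K(u,w)=u^{n-1}\Lambda'(w)/\Lambda(u)=\alpha(u)\Lambda'(w)$, which is bounded. Take any $\varphi\in L^2$ and apply (6) to the superlevel sets of $\varphi(u,\cdot)$. This shows that $\max_j\varphi(u,w_j)$ stochastically dominates $\varphi(u,w)$ when $w$ has the target distribution. Hence

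$$
\langle\varphi,K\rangle\le\int_\Omega\max_j\varphi(u,w_j)=\max_{p\in\mathcal P}\langle\varphi,K_p\rangle.
$$

By the separation theorem, $K=K_p$ for some $p\in\mathcal P$.

Apply $p$ after listing the non-leaders in uniformly random order. The resulting rule is anonymous. By symmetry, a contestant of quantile $u$ is the challenger of a leader in $dw$, for $w>u$, with probability $K(w,u)\,dw$. This gives the stated kernel. Its integral over $w$ is the left side of property 3. $\blacksquare$

### Proof of Proposition 3

Put $\gamma=v/\tilde v$. It equals $1$ up to $u^*$ and is strictly increasing afterwards. Since $\Lambda'$ is bounded and $F$ has a finite mean, $b(1-)<\infty$.

For an opponent's strategy $\sigma$, let $G_\sigma(e\mid w)$ be the probability that effort $e$ beats quantile $w$, counting ties as one half. Up to a positive factor depending only on $u$, the payoff of an admitted contestant is

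$$
U_\sigma(u,e)=\int_0^1K(u,w)G_\sigma(e\mid w)\,dw-c(u)e,\qquad c=\frac Jv=\frac\alpha\gamma.
$$

**Existence.** Efforts above $b(1-)$ are wasteful against $b$. For the other efforts,

$$
\frac{\partial}{\partial w}U_b(u,b(w))=\Lambda'(u)\Lambda'(w)\Big[h(\max\{u,w\})-h(u)\frac{\gamma(w)}{\gamma(u)}\Big].
$$

For $w>u$ the bracket is negative, because either $h(w)<h(u)$ or $\gamma(w)>\gamma(u)$. For $w<u$ it is zero if $u\le u^*$ and positive if $u>u^*$. So $b$ is an equilibrium. The set of best responses is $[0,b(u)]$, with payoff zero, when $u\le u^*$. It is $\{b(u)\}$ when $u>u^*$.

**Total effort.** Since $b\ge\Lambda$,

$$
n\int_0^1Jb\,du\ge n\int_0^1\tilde v\,\alpha\Lambda\,du=n\int_0^1\tilde v(u)u^{n-1}du=\mathbb E[\min\{X_{(1)},x^*\}].
$$

**Uniqueness, Step 1.** It suffices to consider strategies with $e\le v(u)$, for which all integrals below are finite. Let $\Pi(\sigma',\sigma)$ be the integral over $u$ of the expected value of $U_\sigma(u,e)$ when $e$ is drawn from $\sigma'$. Write $\Pi(\sigma',\sigma)=A(\sigma',\sigma)-C(\sigma')$, separating prize and cost. Since $K$ is symmetric, $A(\sigma',\sigma)+A(\sigma,\sigma')=\iint K$. Hence

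$$
\Delta(\sigma',\sigma):=\Pi(\sigma',\sigma)-\Pi(\sigma,\sigma)=A(\sigma',\sigma)-\tfrac12\iint K-C(\sigma')+C(\sigma)
$$

is antisymmetric and affine in each argument.

Let $(\sigma_i)$ be any equilibrium. By anonymity, contestant $i$ faces the average $\bar\sigma_i$ of the others' strategies. Since $\sigma_i$ is optimal and $b$ is an equilibrium,

$$
\Delta(\sigma_i,\bar\sigma_i)\ge\Delta(b,\bar\sigma_i)=-\Delta(\bar\sigma_i,b)\ge0.
$$

The left sides sum to $\frac1{n-1}\sum_{i\ne j}\Delta(\sigma_i,\sigma_j)=0$, so equality holds throughout. Thus $\sigma:=\bar\sigma_i$ and $b$ are best responses to each other.

**Uniqueness, Step 2.** Since $\sigma$ is a best response to $b$, almost every $w>u^*$ plays $b(w)$ under $\sigma$, and almost every $w<u^*$ plays at most $b(w)$. Put

$$
H(e)=\int_0^{u^*}\alpha(w)G_\sigma(e\mid w)\,dw.
$$

For almost every $u<u^*$, the effort $b(u)=\Lambda(u)$ is optimal against $\sigma$. Also $K(u,w)\le\Lambda'(u)\alpha(w)$, because $h$ is nonincreasing. So for such $u$ and all $u'<u$,

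$$
\alpha(u)\big(\Lambda(u)-\Lambda(u')\big)\le\Lambda'(u)\big[H(b(u))-H(b(u'))\big].
$$

The nondecreasing function $H\circ b$ therefore has derivative at least $\alpha$ almost everywhere on $(0,u^*)$. As $H\le\int_0^{u^*}\alpha$, it follows that $H(b(u))\le\int_0^u\alpha$ for every $u<u^*$.

The quantiles below $u$ already contribute $\int_0^u\alpha$ to $H(b(u))$. Hence almost every $w\in(u,u^*)$ plays above $b(u)$. Letting $u$ range over the rationals shows that almost every $w$ plays at least $b(w)$. So $\bar\sigma_i=b$ for each $i$. Since $b$ is pure, every $\sigma_j$ equals $b$. $\blacksquare$

## B Missing Proofs in Section 4

### Proof of Lemma 2

Fix $i$ and $x_i=x>\beta$. Let $E_i$ be the event that all other abilities are below $\beta$. Let $a$ be the conditional probability that $E_i$ occurs and $i$ is admitted. Then $J_i(x)\le a+n(1-F(\beta))$.

By Proposition 1, the effort $V_1\beta$ earns $V_1$ on $E_i$. Exerting it whenever admitted shows that

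$$
R_i(x)\ge V_1a(x-\beta)-n\beta(1-F(\beta)).
$$

On $E_i$, misallocation is at least $(1-\pi_i)(x-\beta)$. So this event contributes at least $(F(\beta)^{n-1}-V_1a)(x-\beta)$ to expected misallocation given $x_i=x$.

The sum of the rent and this contribution is nonnegative, and it is at least $(x-\beta)F(\beta)^{n-1}-n\beta(1-F(\beta))$. The events $E_i\cap\{x_i>\beta\}$ are disjoint. Integrating over $x$ and summing over $i$ proves the claim. $\blacksquare$

### Proof of Lemma 3

Call an effort *high* if it exceeds $1-z$. Let

$$
T(z)=\mathbb E\big[(1-X_{(1)})\mathbf 1\{\text{some effort is high}\}\big].
$$

No contestant gains by replacing her high efforts with zero. So the expected sum of high efforts, which is $(1-z)M+I$, is at most the expected sum of $x_i\pi_i$ over those who exert them. This gives

$$
(1-z)M+I\le P_1-T. \tag{7}
$$

Since $M\ge P_1+P_2$, we obtain $zM-I\ge P_2+T$, which proves the first claim.

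Next suppose that no effort distribution has an atom at $1-z$. This excludes only countably many $z$. Let contestant $i$ replace $e_i$ by $\min\{e_i,1-z\}$. She saves $(e_i-1+z)^+$. She can lose prize money only when her effort and another are both high, and then she loses at most $x_i\pi_i\le\pi_i$. Summing these incentive constraints over $i$ gives $I\le P_2$. Hence, almost everywhere,

$$
\psi'=\frac{2(zM-2I)}{z^3}\ge\frac{2T}{z^3}\ge0.
$$

The function $\psi$ is locally Lipschitz because $M\le n$. Also $\psi(1)$ is twice the expected total effort, so it is at most $2$.

Finally, $1-F(X_{(1)})$ has density at most $n$, and $\rho$ is increasing. Therefore $T\ge n\int_0^{P_1/n}\rho$. By (7) and $zM\ge2I$, we have $P_1\ge(1-z)M\ge(1-z)z\psi$. This proves (2). $\blacksquare$

### Proof of Lemma 4

Let $S=\{i:x_i>1-\tau\}$ and $s=s_\tau=\mathbb E|S|$. Define

$$
\mu(\tau)=\Pr(S\ne\emptyset)-\mathbb E\sum_{i\in S}\pi_i\ge0.
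$$

The integral of $\mu$ over $(0,1)$ is the expected misallocation, so it is at most $L$.

The members of $S$ earn expected rent at most $L$ in total. Also $\Pr(S\ne\emptyset)\ge s-s^2/2$. Hence

$$
\mathbb E\sum_{i\in S}e_i\ge(1-\tau)\,\mathbb E\sum_{i\in S}\pi_i-L\ge s-\tfrac12s^2-\mu(\tau)-\tau s-L.
$$

The claim follows from $I(z)\ge\mathbb E\sum_{i\in S}(e_i-1+z)$. $\blacksquare$

### Proof of Theorem 2

**Part 1.** Convergence forces $\bar x<\infty$. Choose $x_1\in(x_0,\bar x)$ with $\ln(\bar x/x_1)\le1/4$. In the integral defining $\Phi_n(x)$, the range $t\le x_1$ contributes $O(1)$ uniformly in $x$, by (1). The range $t>x_1$ contributes at most

$$
\frac{n-1}4+\frac1{x_1}\int_{x_1}^{\bar x}\frac{dt}{1-F(t)}.
$$

So $\sup\Phi_n\le n/4+O(1)$. For large $n$, Theorem 1 applies with $x^*=\bar x$.

**Part 2.** Fix $n$, and suppose that a sequence of equilibria with messages has losses $L^k\to0$. We show that the integral converges.

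The right side of Lemma 2 must vanish for every $\beta$. This forces $\bar x<\infty$, so take $\bar x=1$. It also forces $\tau F(1-\tau)^{n-1}\le s_\tau$, and hence $\tau\le2s_\tau$ for small $\tau$.

Since $\int\mu^k\to0$, we may pass to a subsequence with $\mu^k\to0$ almost everywhere. Lemma 4 with $z=4s_\tau$ then gives $\liminf_kI^k(4s_\tau)\ge\frac32s_\tau^2$ for almost every small $\tau$. Each $\psi^k$ is nondecreasing, so $\liminf_k\psi^k(z)\ge3/16$ for every $z\in(0,1]$.

Integrate (2) over $(0,1/3)$ and apply Fatou's lemma:

$$
2\ge\int_0^{1/3}\frac{2n}{z^3}\int_0^{z/(8n)}\rho(q)\,dq\,dz.
$$

Exchanging the order of integration shows that $\int_0^1\rho(q)q^{-2}dq<\infty$. Since $\rho(q)=\int_{x_0}^1\mathbf 1\{q>1-F(x)\}\,dx$, we have

$$
\int_0^1\frac{\rho(q)}{q^2}\,dq=\int_{x_0}^1\Big(\frac1{1-F(x)}-1\Big)dx.
$$

So the integral in the theorem converges. $\blacksquare$

### Proof of Lemma 5

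For $q\le1/n$, a regular top gives $\rho(q)\ge(1-C/n)q/f(1)$. Thus (2) implies

$$
\psi'(z)\ge\Big(1-\frac Cn\Big)\frac{(1-z)^2\psi(z)^2}{Nz}.
$$

Divide by $\psi^2$ and integrate, using $(1-z)^2/z\ge1/z-2$. This gives (3).

Take $z'=1$ and $z=ce^{-N/2}$. Since $\psi(1)\le2$, either $\psi(z)=0$ or

$$
\frac1{\psi(z)}\ge1-\frac C{2n}+\Big(1-\frac Cn\Big)\frac{\ln(1/c)-2}N.
$$

For a small enough constant $c$ the right side is at least $1+5/N$. So $\psi(z)\le1-4/N$ for large $n$. Monotonicity extends this to smaller $z$.

Finally, $\sum_ix_i\pi_i\le V_1X_{(1)}+(1-V_1)X_{(2)}$. Hence $L\ge(1-V_1)\mathbb E[X_{(1)}-X_{(2)}]$, and this expectation is $\Theta(1/n)$ by (4). $\blacksquare$

### Proof of Lemma 6

Without messages, each contestant $j$ can draw a *planned* effort $\hat e_j$ from her strategy before admissions are made. Set $\hat e_j=0$ for types that are never admitted, so that $\hat e_j\le x_j$. The others' planned efforts are independent of $x_i$. For $y\le z$, the expected number of planned efforts above $1-y$ is at most $M(y)+Y(z)$.

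Let contestant $i$ deviate to the effort $1-Z$, with $Z$ uniform on $[0,z]$. The probability that another planned effort is at least $1-Z$ is at most $I(z)/z+Y(z)$. So for $x=1-t$,

$$
\begin{aligned}
R_i(x)&\ge J_i(x)\Big(xV_1-1+\frac z2\Big)-\frac{I(z)}z-Y(z)\\
&\ge\frac z2\big(1-\psi(z)\big)-t-(1-V_1)-Y(z)-\frac z2\big(1-J_i(x)\big).
\end{aligned}
$$

For $t<z/N$ this is at least $\frac{3z}{4N}-\frac z2(1-J_i(x))$. Integrate over these types and sum over $i$. Since $s_{z/N}=(1+o(1))z$,

$$
L\ge(1+o(1))\frac{3z^2}{4N}-\frac z2Y(z)\ge\frac{z^2}{2N}
$$

for large $n$. $\blacksquare$

### Proof of Theorem 3

**Upper bound.** A regular top gives $\eta(w)\le1/f(1)+O(1-w)$ on $(0,1)$. With $q=1-u$, inequality (1) yields

$$
\Phi_n(v(u))\le O(1)+\frac1{f(1)}\sum_{k\ge1}\frac{u^k}{n+k}\le O(1)+\frac1{f(1)}\ln\Big(1+\frac1{nq}\Big).
$$

For the last step, the terms with $k\le1/q$ sum to at most the logarithm, and the rest sum to at most $q\sum_ku^k\le1$.

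Let $q^*=C'e^{-N/2}/n$. For $q\ge q^*$ the bound is at most $n/2-(\ln C')/f(1)+O(1)$. This is at most $n/2-1$ if $C'$ is a large enough constant. Theorem 1 with $x^*=v(1-q^*)$ then gives a loss of at most

$$
\mathbb E[(X_{(1)}-x^*)^+]\le nq^*\rho(q^*)=O(e^{-N}/n).
$$

**Lower bound without messages.** Let $z=z_n$. We may assume $L\le z^2$, since otherwise we are done. By Lemma 5, $1-V_1=O(nz^2)$.

We bound $Y(z)$ by splitting the excluded contestants above $1-z$ into three groups.

- Those who are not the leader. Their expected number is at most $s_z^2/2=O(n^2z^2)$.
- The leader, when $X_{(2)}>1-n^{-4}$. This has probability at most $s_z\,s_{n^{-4}}=O(z/n^2)$.
- The leader, when $X_{(2)}\le1-n^{-4}$. Misallocation is then at least $n^{-4}/2$, so this has probability at most $2n^4L$.

As $z$ is exponentially small, $1-V_1+Y(z)=O(z/n^2)$. Lemmas 5 and 6 give $L\ge z_n^2/(2N)=\Omega(e^{-N}/n)$.

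**Lower bound with messages.** For $\tau\le z_n/(2N)$ we have $s_\tau=(1+o(1))N\tau\le z_n$. Lemma 5 gives $I(s_\tau)\le(1-4/N)s_\tau^2/2$. Lemma 4 with $z=s_\tau$ then yields

$$
\mu(\tau)+L\ge\frac{2s_\tau^2}N-\tau s_\tau=(1+o(1))N\tau^2.
$$

Integrating over this range of $\tau$ gives $2L\ge(1+o(1))z_n^3/(24N^2)$. So $L=\Omega(e^{-3N/2}/n^2)$. $\blacksquare$

## C Missing Proofs in Section 5

### Proof of Theorem 4

We may assume $L\le n^{-5}$. By Lemma 5, $1-V_1=O(n^{-4})$, so $V_1\ge1/2$ for large $n$.

Let $E_0$ be the event that $X_{(1)}>1/2$ and at most one contestant is admitted. If nobody is admitted, misallocation is $X_{(1)}$. If one contestant is admitted, she is the leader and would receive $V_1$ with zero effort. So total rent is at least $V_1/2$ times the probability of this second case. Together these give $\Pr(E_0)\le4L$.

Put $z_1=n^{-2}$. Let $p$ be the probability that a given contestant plans an effort above $1-z_1$, in the sense of the proof of Lemma 6. By symmetry, $M(z_1)\le np$. Suppose that two contestants plan such efforts and all other abilities are at most $1-z_1$. These two are the strongest, so both are admitted unless $E_0$ occurs. Since $s_{z_1}=O(1/n)$,

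$$
P_2(z_1)\ge\binom n2p^2(1-s_{z_1})-4L\ge\big(1-O(1/n)\big)\frac{M(z_1)^2}2-4L.
$$

Insert this in $I\le z_1M-P_2$ from Lemma 3 and maximize over $M$. This gives

$$
\psi(z_1)\le1+O(1/n)+8L/z_1^2=1+O(1/n).
$$

By (3), $z=\varepsilon n^{-2}$ satisfies $\psi(z)\le1-4/N$ for every small enough constant $\varepsilon$.

Outside $E_0$, an excluded contestant above $1-z$ ranks third or lower. Hence

$$
Y(z)\le s_z^3/6+2\Pr(E_0)=O(\varepsilon^3n^{-3})+O(n^{-5}).
$$

Since $z/(4N)=\varepsilon n^{-3}/(4f(1))$, the hypotheses of Lemma 6 hold for small $\varepsilon$ and large $n$. Therefore $L\ge z^2/(2N)=\Omega(n^{-5})$. $\blacksquare$

### Proof of Proposition 4

The contest of Theorem 1 has loss at most $n\,\mathbb E[(X-x^*)^+]$. The lower bounds come from Lemma 2, so they allow messages.

**Part 1.** Take $\bar x=1$. Then $\rho(q)=\Theta(q^{1/a})$ and $\eta(1-q)=O(q^{1/a-1})$. By (1), $\Phi_n(v(1-q))=O(q^{1/a-1})$. So Theorem 1 applies with $x^*=v(1-q^*)$, where $q^*=C'n^{-a/(a-1)}$ and $C'$ is a large constant. The loss is at most $nq^*\rho(q^*)=O(n^{-2/(a-1)})$.

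Conversely, let $z=\varepsilon n^{-1/(a-1)}$, so that $s_z=\Theta(\varepsilon^{a-1}z)$. Fix $\varepsilon$ so that $s_z\le z/8$. Then $F(1-z)^{n-1}\ge1/2$. Apply Lemma 2 with $\beta=1-z$ and keep only $X>1-z/2$. This gives $L\ge s_{z/2}\,z/8=\Omega(n^{-2/(a-1)})$.

**Part 2.** Inequality (1) gives

$$
\Phi_n(x)\le\frac{e^x-1}x+\int_0^x\frac{e^t-1}t\,dt.
$$

The right side is increasing, and it is $O(e^x/x)$ for $x\ge1$. So Theorem 1 applies with $x^*=\ln(\varepsilon n\ln n)$ for a small constant $\varepsilon$. The loss is at most $ne^{-x^*}=O(1/\log n)$.

Conversely, take $\beta=\ln(n\ln n)$. Then $F(\beta)^{n-1}\to1$ and $n\beta(1-F(\beta))\to1$. For large $n$, Lemma 2 gives $L\ge\frac n2\,\mathbb E[(X-\beta-2)^+]=\Omega(1/\log n)$.

**Part 3.** Let $r=f/(1-F)$ be the hazard rate. It is nondecreasing and has infinite integral, so $xr(x)\to\infty$ as $x\to\bar x$. Hence $(1-u)\eta(u)\to0$ as $u\to1$.

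Fix $\varepsilon\in(0,1)$ and let $x^*=v(1-\varepsilon/n)$. Then $\sup_{w\le1-\varepsilon/n}\eta(w)=o(n)$. By (1), $\Phi_n\le(1+1/\varepsilon)\,o(n)$ below $x^*$. So Theorem 1 applies for large $n$, and

$$
L_n(F)\le n\int_{x^*}^{\bar x}(1-F(x))\,dx\le\frac{\varepsilon}{r(x^*)}.
$$

On the other hand, (4) gives

$$
L_n^0(F)=\mathbb E\Big[\frac1{r(X_{(1)})}\Big]\ge\frac{\Pr(X_{(1)}\le x^*)}{r(x^*)}\ge\frac{1-\varepsilon}{r(x^*)}.
$$

Thus $\limsup_nL_n(F)/L_n^0(F)\le\varepsilon/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$
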